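# An Elementary Equivalent-Circuit Proof of Plug-and-Play Voltage Stability in DC Microgrids with Monotone ZIP Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strehle, Pfeifer, Malan, Krebs and Hohmann proposed a decentralized controller with integral action for DC microgrids made of averaged, unsaturated buck converters, RL lines and two-tier Z/ZIP loads. Their main result is offset-free voltage stability in every topology, for positive gains, constant references and disturbances, and loads with $0.49\,YV_0^2>P$. We give a short, self-contained proof. Each controlled converter is exactly one additional line in parallel with one ideal inductor, so a single energy balance and elementary calculus suffice. No matching equation, storage matrix, interconnection theorem or invariance principle is needed. The voltages converge from every initial state, including along trajectories that change load tier. The whole state converges to the nominal equilibrium provided that no reference lies exactly on a jump of its load characteristic.

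## I. Introduction

DC microgrids join *distributed generation units* (DGUs) and loads through power lines. Since units come and go, each converter should hold its bus voltage using local data only, and the resulting network should be stable whatever its size and topology.

Passivity is the usual tool for proving this. Strehle et al. [1] construct a static feedback by *interconnection and damping assignment*, compose strictly passive *port-Hamiltonian systems* through a Dirac structure, and add *integral action* (IA) by the transformation method of [2]. This explains how the controller is found. As a stability proof, however, it (D1) passes through three separate theories. It also treats the IA only for a constant network current. A DGU with IA is no longer strictly passive (Remark 5), so the interconnected case needs a further argument. A general framework based on equilibrium-independent passivity was later developed in [3].

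The closest complete proof known to us is that of Nahata et al. [4], whose PI controllers include the one of [1] up to a constant (see also [5]). It (D2) constructs a storage matrix from the gains, verifies passivity of each unit, composes the units, and determines the largest invariant set for LaSalle's theorem. In its standard form, that theorem also requires a continuous vector field, which the two-tier load of [1] does not provide. Exponential stability under weaker load conditions is obtained in [6] with a different controller.

In this paper, we remove (D1) and (D2) by observing that the closed loop is itself an RLC circuit, in which the converter filters appear as additional lines. The ingredients have precedents. Our coordinates and local energy agree with [1, (40), (43)]. Reading a controller as a virtual impedance is common in power electronics [7], and energy arguments for circuits with monotone resistors go back to Duffin [8]. What we add is the reduction of the entire proof to one substitution, one energy balance and two limits.

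In summary, under the gain and load conditions of [1], we (a) prove its main result for the network with IA, (b) do so for all initial states and across both load tiers, and (c) obtain a decay rate from local data when each load is continuous at its reference. The proof of (a) and (b) occupies Sections V-A and V-B.

## II. Preliminaries and Basic Procedure

### A. A Convergence Criterion

For $f:[0,\infty)\to\mathbb R$,

$$f\text{ Lipschitz},\quad \int_0^\infty f^2\,dt<\infty\quad\Longrightarrow\quad f(t)\to0. \tag{1}$$

Indeed, $(f^3)'=3f^2\dot f$ is integrable, so $f^3$ has a limit. The limit is zero because $f^2$ is integrable. This is a well-known elementary form of Barbalat's lemma (cf. [9]).

### B. Basic Procedure

We split each filter current into two branch currents, differentiate the energy of the resulting circuit, and apply (1).

*Assumption 1:* The topology, parameters, references $V_i^*>0$ and disturbance currents $d_i$ are constant.

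For piecewise constant data, including plug-and-play events, the analysis restarts at each change. The limits then refer to the time after the last change.

## III. Modeling

### A. System Description

We use the averaged, unsaturated model of [1]. It has $N$ DGUs at the nodes of an arbitrary finite graph, which need not be connected. The edges are the lines, each with a fixed orientation. All inductances, capacitances and line resistances are positive.

### B. DGU and Load Model

DGU $i$ has filter current $I_{ti}$, bus voltage $V_i$ and control input $u_i$, with

$$L_{ti}\dot I_{ti}=-R_{ti}I_{ti}-V_i+u_i, \tag{2a}$$

$$C_i\dot V_i=I_{ti}-I_{Li}(V_i)-I_{Ni}+d_i. \tag{2b}$$

Here $I_{Ni}$ is the net line current leaving bus $i$, and $d_i$ is unknown to the controller. With nominal voltage $V_0$ and threshold $V_b=0.7V_0$, the load is

$$I_{Li}(V)=\begin{cases}Y_iV+\bar I_i+P_i/V,&V\ge V_b,\\ Y_i^-V,&V<V_b,\end{cases} \tag{3}$$

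where $Y_i>0$, $\bar I_i,P_i\ge0$ and $0<Y_i^-\le I_{Li}(V_b)/V_b$. The choice $Y_i^-=Y_i$ is the model of [1], which jumps upward at $V_b$. The largest admissible $Y_i^-$ makes the load continuous. The lower tier applies to all $V<V_b$, so we need not assume that voltages stay positive.

At $V=V_b$, the load may draw any current between its one-sided limits. Solutions are absolutely continuous and satisfy the equations almost everywhere. We use the standard existence theorem for piecewise continuous systems with this convention: a solution starts from every state, and a maximal solution that remains bounded exists for all $t\ge0$ [10, §7].

The load condition of [1] is

$$0.49\,Y_iV_0^2>P_i. \tag{4}$$

Under (4), the slope of $I_{Li}$ on each tier is at least $\gamma_i=\min\{Y_i^-,\,Y_i-P_i/V_b^2\}>0$, and any jump is upward. Hence any two points $(V,I)$ and $(V',I')$ of the load characteristic satisfy

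$$(V-V')(I-I')\ge\gamma_i(V-V')^2. \tag{5}$$

### C. Electrical Line Model

A line $\ell$ from $i$ to $j$ obeys

$$L_\ell\dot I_\ell=-R_\ell I_\ell+V_i-V_j. \tag{6}$$

The capacitances of $\pi$-model lines can be included in the $C_i$, which the controller does not use.

## IV. Problem Formulation

The controller [1, (45)], with gains $r_i,k_i>0$, is

$$\begin{aligned}u_i&=(R_{ti}-r_i)I_{ti}+V_i^*+r_ic_i+k_ir_i\xi_i+k_iL_{ti}(V_i^*-V_i),\\ \dot\xi_i&=V_i^*-V_i.\end{aligned} \tag{7}$$

In [1], $c_i=I_{Li}(V_i^*)$, or $c_i=0$ if the load is unknown. We allow any constant $c_i$. Substitution shows that the closed loop has the equilibrium

$$V_i=V_i^*,\quad I_\ell^*=\frac{V_i^*-V_j^*}{R_\ell},\quad I_{ti}^*=I_{Li}(V_i^*)+I_{Ni}^*-d_i,\quad \xi_i^*=\frac{I_{ti}^*-c_i}{k_i}, \tag{8}$$

where $I_{Ni}^*$ is formed from the $I_\ell^*$. Two things must be shown: (P1) this equilibrium is stable and every bus voltage tends to its reference; (P2) the filter currents and integrators also tend to their values in (8).

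## V. Plug-and-Play Voltage Stability

### A. The Controller as Two Branches

**Proposition 1.** *Put $Q_i=c_i+k_i\xi_i$ and $J_i=I_{ti}-Q_i$. Under (2a) and (7),*

$$\dot Q_i=k_i(V_i^*-V_i),\qquad L_{ti}\dot J_i=-r_iJ_i+V_i^*-V_i. \tag{9}$$

*Proof.* The first equation is immediate. Thus (7) reads $u_i=R_{ti}I_{ti}-r_iJ_i+V_i^*+L_{ti}\dot Q_i$, and inserting this in (2a) gives the second. ∎

Compare (9) with (6). The current $J_i$ flows to bus $i$ from a node held at $V_i^*$, through a line with resistance $r_i$ and inductance $L_{ti}$. The current $Q_i$ flows through a parallel ideal inductor $1/k_i$. From now on, we count these $N$ *virtual lines* among the lines. At (8), $J_i=0$ and $Q_i=I_{ti}^*$.

### B. Closed-Loop Voltage Stability

**Proposition 2 (main result).** *Consider the microgrid (2), (3), (6) under the controller (7). Let Assumption 1, the load condition (4) and $r_i,k_i>0$ hold for all $i$.*

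1. *The equilibrium (8) is Lyapunov stable. Every solution exists for all $t\ge0$, is bounded, and satisfies $V_i\to V_i^*$ and $I_\ell\to I_\ell^*$ for all buses and lines.*
2. *If $I_{Li}$ is continuous at $V_i^*$, which is automatic for $V_i^*\ne0.7V_0$, then also $I_{ti}\to I_{ti}^*$ and $\xi_i\to\xi_i^*$. If this holds for every $i$, then (8) is globally asymptotically stable.*

*Proof.* Let the vectors $e$, $w$, $q$ and $g$ be the deviations from equilibrium of the bus voltages, the line currents (physical and virtual), the $Q_i$ and the load currents. Set $A_{i\ell}=1$ if line $\ell$ leaves bus $i$, $A_{i\ell}=-1$ if it enters bus $i$, and $A_{i\ell}=0$ otherwise. Let $C,L,R,K$ be the positive diagonal matrices of the $C_i,L_\ell,R_\ell,k_i$. Then (2b), (6) and (9) become

$$C\dot e=q-g-Aw,\qquad L\dot w=A^{\mathsf T}e-Rw,\qquad \dot q=-Ke. \tag{10}$$

The energy of this circuit is

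$$H=\tfrac12\left(e^{\mathsf T}Ce+w^{\mathsf T}Lw+q^{\mathsf T}K^{-1}q\right).$$

In its derivative, the terms $\pm e^{\mathsf T}q$ and $\pm e^{\mathsf T}Aw$ cancel. With (5),

$$\dot H=-e^{\mathsf T}g-w^{\mathsf T}Rw\le-\sum_i\gamma_ie_i^2-\sum_\ell R_\ell w_\ell^2. \tag{11}$$

*Part 1.* Since $H$ is a positive definite quadratic form and does not increase, we have stability, boundedness and existence for all $t\ge0$. By (10), $\dot e$ and $\dot w$ are then bounded. Integrating (11) shows that $e$ and $w$ are square integrable. Hence $e\to0$ and $w\to0$ by (1).

*Part 2.* Continuity gives $g_i\to0$, so the first equation of (10) yields

$$\int_t^{t+1}q_i\,ds=C_i\big(e_i(t+1)-e_i(t)\big)+\int_t^{t+1}(g+Aw)_i\,ds\to0.$$

The left side differs from $q_i(t)$ by at most $\sup_{s\ge t}|\dot q_i(s)|=k_i\sup_{s\ge t}|e_i(s)|$, which also tends to zero. Thus $q_i\to0$, which means $\xi_i\to\xi_i^*$. Finally, $I_{ti}=J_i+Q_i\to I_{ti}^*$. ∎

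This completes the proof of the main result. The single-DGU statement [1, Prop. 3] is the case $N=1$, with $-d_1$ as the constant network current.

*Remark 1:* The continuity condition in Part 2 is necessary. If $V_i^*=V_b$ and the load jumps there, lowering $I_{ti}$, $Q_i$ and the load current by any amount up to the size of the jump gives another equilibrium. The proof uses continuity only to get $g_i\to0$. Part 2 therefore still holds at $V_i^*=V_b$ along solutions governed by the ZIP formula throughout, which is the situation analyzed in [1].

### C. Variants

The same energy balance gives the remaining stability statements of [1].

*Remark 2 (no IA):* Let all $k_i=0$, omit the $\xi_i$, and keep (4) and $r_i>0$. Then $Q_i=c_i$, and Proposition 1 still holds. The steady-state current balances are the optimality conditions of the strictly convex, coercive function

$$\sum_i\int_0^{V_i}\big(I_{Li}(v)-c_i-d_i\big)\,dv+\sum_\ell\frac{(\text{voltage across }\ell)^2}{2R_\ell},$$

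so an equilibrium exists. Measure deviations from it and delete $q$ from (10) and $H$. Part 1 then proves global asymptotic stability. For an isolated, undisturbed DGU with $c_i=I_{Li}(V_i^*)$, the equilibrium is $V_i=V_i^*$, $I_{ti}=c_i$, as in [1, Prop. 2].

*Remark 3 (restricted operating area):* In place of (4), assume only the condition $Y_iVV_i^*>P_i$ of [1, (28)], for all $V$ in an interval $[V_i^*-\delta_i,V_i^*+\delta_i]\subset[V_b,\infty)$ with $\delta_i>0$. Inside it, $g_i=\big(Y_i-P_i/(V_iV_i^*)\big)e_i$, so (11) holds with some $\gamma_i>0$. A solution with $H(0)<\min_i\frac12C_i\delta_i^2$ cannot reach an endpoint, because $H$ does not increase before that time. The proof applies unchanged to all such solutions.

*Remark 4 (other gains):* Consider the PI law $u=a_1V+a_2I_t+a_3\xi$ of [4], with the index $i$ dropped. Put

$$r=R_t-a_2,\qquad k=a_3/r,\qquad \alpha=1-a_1-kL_t,\qquad c=(a_1-1)V^*/r.$$

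The same substitution gives $L_t\dot J=-rJ+\alpha(V^*-V)$. This is a virtual line with parameters $r/\alpha$ and $L_t/\alpha$, so Proposition 2 holds whenever $r,k,\alpha>0$. These conditions are the gain inequalities of [4], which thus say that three circuit elements are positive.

*Remark 5 (strictly passive units):* Suppose, as in [1, Prop. 1], that each DGU is strictly passive about a network equilibrium. That is, it has a smooth positive definite storage $H_i$ with

$$\dot H_i\le-\psi_i-e_i(I_{Ni}-I_{Ni}^*),$$

where $\psi_i$ is continuous and positive definite in the state deviation. Add $\frac12\sum_\ell L_\ell w_\ell^2$, taken over the physical lines, to $\sum_iH_i$. The coupling terms cancel as in (11), and the derivative is at most $-\sum_i\psi_i-\sum_\ell R_\ell w_\ell^2$. Lyapunov's direct method gives asymptotic stability.

A DGU with IA has no such storage. For any constant $I_{Ni}\ne I_{Ni}^*$, it has a different rest state with $e_i=0$, where the inequality would read $0\le-\psi_i<0$. This is why Proposition 2 needs its two limit arguments.

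### D. Addition of a Decay Rate

The following supplement is not needed for Proposition 2. It uses the classical device for damped oscillators of adding a position–momentum product to the energy.

If $I_{Li}$ is continuous at $V_i^*$, then $|g_i|\le\Gamma_i|e_i|$ for some constant $\Gamma_i\ge\gamma_i$, since the slopes are bounded and any jump is at a positive distance from $V_i^*$. Including the virtual lines, define

$$\kappa_i=\Gamma_i+\sum_{\ell\text{ at }i}\frac1{R_\ell},\qquad \tau=\max_{i,\ell}\left\{\frac{C_i}{\gamma_i},\ \frac{L_\ell}{R_\ell},\ \frac{\kappa_i}{k_i}\right\}.$$

**Proposition 3.** *Under the hypotheses of Proposition 2, with every load continuous at its reference, all solutions satisfy $H(t)\le3H(0)\exp(-t/(3\tau))$.*

*Proof.* Put $f=g+Aw$ and $S=-\sum_iC_ie_iq_i/k_i$. Since $C_i/k_i\le(C_i/\gamma_i)(\kappa_i/k_i)\le\tau^2$, we have $|S|\le\tau H$. By (10),

$$\dot S=\sum_i\Big(C_ie_i^2+\frac{q_if_i-q_i^2}{k_i}\Big)\le\sum_i\Big(C_ie_i^2+\frac{f_i^2-q_i^2}{2k_i}\Big).$$

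The Cauchy–Schwarz inequality and $g_i^2\le\Gamma_ie_ig_i$ give $f_i^2\le\kappa_i\big(e_ig_i+\sum_{\ell\text{ at }i}R_\ell w_\ell^2\big)$. Each line meets at most two buses, so

$$\begin{aligned}H+\dot S&\le\tfrac32e^{\mathsf T}Ce+\tfrac12w^{\mathsf T}Lw+\tfrac\tau2\big(e^{\mathsf T}g+2w^{\mathsf T}Rw\big)\\&\le2\tau\big(e^{\mathsf T}g+w^{\mathsf T}Rw\big)=-2\tau\dot H.\end{aligned}$$

Thus $W=2\tau H+S$ satisfies $\tau H\le W\le3\tau H$ and $\dot W\le-H\le-W/(3\tau)$. Integration gives the claim. ∎

Each entry in the definition of $\tau$ involves only one bus and its lines. If these local quantities stay bounded as the microgrid grows, the guaranteed rate is independent of $N$.

## VI. Example

The five-DGU system of [1] has $V_0=50$ V and $k_i=500$ in SI units. Each controlled converter is a line of $1\,\Omega$ and $1.8$ mH in parallel with an inductor of $2$ mH.

The loads in [1, Table I] give $\gamma_i\approx0.337,\ 0.101,\ 0.043,\ 0.059,\ 0.128$ S. After the load step, $\gamma_4\approx0.018$ S. All these values are positive, and no reference equals $V_b=35$ V. By Propositions 2 and 3, the equilibrium is globally exponentially stable before and after the connection of DGU 5, and after the load step.

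## VII. Conclusion

The controller of [1] turns each converter into a line and a parallel inductor attached to its reference voltage. Under the load condition (4), stability and offset-free regulation then follow from the energy balance (11), for every topology and initial state. As in [1], converter saturation and persistently varying disturbances lie outside the analysis.
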